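\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\MMS}{\mathsf{MMS}}

\title{\bf Online Fair Division of Chores with Constant Upgrade Recourse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible chores arrive one at a time and must be divided among $n$ agents with additive costs, with no information about the future. If assignments are final, no deterministic algorithm improves on the trivial $n$-approximation of the maximin share (MMS). Under \emph{upgrade recourse}, which lets an assigned chore be exchanged for one that its owner finds no more costly, the optimal factor drops to $2-1/n$, but the known algorithm may reassign every chore at every arrival. We show that almost all of this reassignment is unnecessary. With upgrade recourse and \emph{one} reassignment per arrival, a deterministic algorithm maintains $5$-MMS. With $O(\eps^{-8})$ reassignments per arrival, a deterministic algorithm maintains $(2-1/n+\eps)$-MMS. These bounds hold at every arrival and do not depend on the number of agents, the number of chores, or the range of the costs. Our algorithms use numerical costs and do not guarantee envy-freeness up to one chore. The loss of $\eps$ cannot be removed: every deterministic algorithm with upgrade recourse and an MMS factor below $2$ makes $\Omega(\log n)$ reassignments at some arrival.
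\end{abstract}

\section{Introduction}
Handing a support ticket to a colleague takes effort, even when the previous owner is glad to see it go. The customer has a new contact, notes must be passed along, and two people have to revise their plans. A platform that routes incoming work can reasonably ask for a handover when a new request comes in. It cannot ask the whole team to exchange all of their tickets each time.

Yet these are the two extremes at which the online fair division of chores is understood. The usual benchmark is an agent's \emph{maximin share} (MMS), the cost of the worst bundle in her best partition of the chores into $n$ bundles~\citep{budish,aziz}. Giving everything to one agent is $n$-MMS, and \citet{song} proved that no deterministic algorithm does better if it never reassigns a chore. \citet{htchores} showed that the picture changes under \emph{upgrade recourse}, where a chore may be taken from an agent if she gets a separate replacement that costs her no more. Their round-robin insertion algorithm is $(2-1/n)$-MMS, which is optimal under this rule. However, it can move all $t-1$ earlier chores when the $t$th arrives, and they leave bounds on the number of reassignments open.

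It is therefore unclear what accounts for the improvement from $n$ to $2-1/n$. Round-robin insertion reproduces an offline allocation after each arrival, and the freedom to rebuild the allocation could be essential. This paper asks: \emph{How much fairness survives if reassignments must be both upgrades and few in number?}

Almost all of it does. A single reassignment per arrival replaces the factor $n$ by a constant, and constantly many come arbitrarily close to the factor attainable with no limit.

The reason is that the upgrade rule reveals something whenever it forbids an exchange. Suppose that many holders of old chores would accept the arriving chore as a replacement. The algorithm can then choose which old chore to release, and a wide enough choice contains one that some agent can afford. Suppose instead that few would accept it. Then most agents find the arrival more costly than the chores they hold, so it raises their proportional shares, and each such arrival pays for about a $1/n$ fraction of one of their chores. Either way, the algorithm makes progress.

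\subsection{Our Results}
We consider nonnegative additive costs and deterministic algorithms that receive no predictions. An algorithm has \emph{budget} $k$ if at most $k$ earlier chores change owners at each arrival. Table~\ref{tab:results} places our bounds between the two known extremes.

In Section~\ref{sec:one}, we give an algorithm with upgrade recourse and budget one that maintains $5$-MMS for every $n$ (Theorem~\ref{thm:one}). Each update either assigns the arrival directly, or exchanges it for one old chore and assigns that chore.

Section~\ref{sec:main} contains our main result. For every $\eps\in(0,1]$, an algorithm with upgrade recourse and budget $O(\eps^{-8})$ maintains $(2-1/n+\eps)$-MMS (Theorem~\ref{thm:main}). The hidden constant is absolute, though large. The algorithm measures each chore by the geometric mean of the agents' costs, which lets it treat their $n$ unknown and changing cost scales as a single one. A version with budget one keeps every agent within a factor $1+\eps$ of her proportional share, up to $O(\eps^{-5})$ times the cost of her most costly chore (Corollary~\ref{cor:prop}).

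Section~\ref{sec:lower} shows that no constant budget attains $2-1/n$ for all $n$. Under upgrade recourse, any MMS factor below $2$ requires budget at least $\frac1{16}\log_2n-1$ (Theorem~\ref{thm:lower}). This obstruction comes from combining the two restrictions. The factor $2-1/n$ is attainable with unlimited upgrades, and it is also attainable with one reassignment that need not be an upgrade (Proposition~\ref{prop:arbitrary}).

\paragraph{Comparison with round-robin insertion.}
Round-robin insertion needs only rankings and also maintains envy-freeness up to one chore (EF1). Our algorithms use numerical costs, and their guarantees concern shares rather than envy. In return, the number of reassignments per arrival falls from linear in the number of chores to a constant.

\begin{table}[t]
\centering
\caption{MMS factors of deterministic algorithms without predictions, for additive costs. The budget is the worst-case number of reassignments per arrival. Factors in bold are known to be optimal for their row.}
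\label{tab:results}
\begin{tabular}{@{}llll@{}}
\toprule
Recourse & Budget & MMS factor & Result\\
\midrule
None & $0$ & $\boldsymbol{n}$ & \citet{song}\\
Upgrade & $1$ & $5$ & Theorem~\ref{thm:one}\\
Upgrade & $O(\eps^{-8})$ & $2-1/n+\eps$ & Theorem~\ref{thm:main}\\
Upgrade & below $\frac1{16}\log_2n-1$ & at least $2$ & Theorem~\ref{thm:lower}\\
Upgrade & unlimited & $\boldsymbol{2-1/n}$ & \citet{htchores}\\
Arbitrary & $1$ & $2-1/n$ & Proposition~\ref{prop:arbitrary}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}
Upgrade recourse was introduced for goods by \citet{htgoods} and for chores by \citet{htchores}. Neither paper limits the number of reassignments. We take from them the model and the idea of keeping chores in slots whose contents only improve. A related layered exchange procedure appears in the work of \citet{yang}. Our lower bound reuses two parts of the proof of \citet[Theorem~4.1]{htchores}, identified in Section~\ref{sec:lower}, and the device of making an agent's past costs negligible, which is central to the construction of \citet{song}.

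With irrevocable assignments, constant MMS factors for chores require extra assumptions. Examples include known total costs~\citep{zhou}, a bounded number of distinct costs per agent~\citep{song}, and known shares for a constant fraction of the agents~\citep{chenzhu}. \citet{he} maintain EF1 for $m$ goods and a fixed number of agents with $O(m^{3/2})$ reassignments in total, and \citet{yang} gives a bound in terms of the number of distinct values. \citet{buffers} obtain envy guarantees with a reordering buffer whose size depends on the number or range of the values. These models do not require changes to be upgrades.

In scheduling, recourse has been studied for identical machines~\citep{sanders}, restricted assignment~\citep{gks}, and unrelated machines, where \citet{kls} obtain the factor $2+\eps$ with logarithmic amortized recourse. Makespan compares all machines with one number. An MMS guarantee compares each agent with her own benchmark, and these benchmarks can grow at unrelated rates.

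We also use three familiar ideas. Lemma~\ref{lem:round} is the standard extreme-point argument~\citep{lst}, and applying it to a small moving set of fractional items follows \citet{bg}. Our rule for spending from accounts is a greedy rule for a product of balances, in the spirit of online Nash welfare algorithms~\citep{banerjee}. Making only those exchanges that gain a significant amount is common in online spanning and Steiner tree algorithms~\citep{megow,gu}.

\section{Model and Bounded Upgrade Recourse}
\label{sec:model}
Chores $d_1,d_2,\dots$ arrive in sequence and are divided among the agents $[n]=\{1,\dots,n\}$, where $n\ge2$. When $d_t$ arrives, the algorithm learns its cost $c_i(d_t)\ge0$ for each agent $i$. It must then output a partition $(A_1^{(t)},\dots,A_n^{(t)})$ of $D^{(t)}=\{d_1,\dots,d_t\}$. The cost of a set is the sum of the costs of its chores. The sequence can end at any time, so all guarantees apply after every arrival. We drop the time index when referring to the current time.

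\subsection{Fairness}
The maximin share $\MMS_i$ is the minimum of $\max_jc_i(P_j)$ over all partitions $(P_1,\dots,P_n)$ of $D^{(t)}$, with empty parts allowed. The allocation is \emph{$\alpha$-MMS} if $c_i(A_i)\le\alpha\MMS_i$ for every $i$. We write
\[
 T_i=c_i(D^{(t)}),\qquad p_i=\max_{d\in A_i}c_i(d),\qquad
 \mu_i=\max\Big\{\frac{T_i}{n},\ \max_{d\in D^{(t)}}c_i(d)\Big\},
\]
where an empty maximum is $0$. The quantity $\mu_i$ never decreases, and $p_i\le\mu_i\le\MMS_i$.

\subsection{Upgrade Recourse with a Budget}
\begin{definition}
An algorithm has \emph{upgrade recourse}~\citep{htchores} if, for all $i$ and $t$, some injection $\phi_i:A_i^{(t-1)}\to A_i^{(t)}$ satisfies $c_i(\phi_i(d))\le c_i(d)$ on its domain. It has \emph{budget} $k$ if, for every $t$, at most $k$ chores of $D^{(t-1)}$ have different owners at times $t-1$ and $t$.
\end{definition}
This is the item-level rule, the stricter of the two rules of \citet{htchores}. Our upgrade algorithms store a chore in one of two ways. A \emph{settled} chore stays with its owner forever. Every other chore occupies a \emph{slot}. A slot has a fixed owner, is never emptied, and has its chore replaced only by one that the owner finds no more costly. Any such algorithm has upgrade recourse: map each settled chore to itself and each other chore to the new occupant of its slot.

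\section{One Reassignment per Arrival}
\label{sec:one}
We start with two tools. The first selects a chore to settle, and the second selects the owner of a new slot.

\begin{lemma}[Rounding one chore]
\label{lem:round}
Given a fractional division of $q$ chores among $q$ agents, there is another in which no agent's cost is larger and some chore belongs entirely to one agent.
\end{lemma}
\begin{proof}
Minimize the last agent's cost over all fractional divisions that do not increase the cost of the other $q-1$ agents. This linear program is feasible and bounded, and it has $2q-1$ constraints besides nonnegativity. An optimal vertex thus has at most $2q-1$ positive coordinates. Each chore accounts for at least one, so some chore accounts for exactly one.
\end{proof}

An arrival at which a slot is created is an \emph{opening step}. Slots are distributed among a group of $h$ agents by the following \emph{clock rule}. Each agent has a clock, initially $\infty$. In an opening step, some of the clocks \emph{tick}, that is, increase by one. An agent with the largest clock then receives the new slot, and her clock is set to $0$.

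\begin{lemma}[Clocks]
\label{lem:clock}
Suppose that at most $\sigma$ clocks fail to tick in each opening step, where $\sigma\in\{0,\dots,h\}$. If an agent receives a slot when her clock shows $h-x$ with $x>0$, then $x(x+1)\le\sigma(2h-\sigma+1)$.
\end{lemma}
\begin{proof}
Count only opening steps, including the current one. All clocks are at most $h-x$, so every agent has received a slot before. Number the agents by how recently they last did so, most recent first. Agent $j$'s clock has been running for at least the last $j$ steps, so she missed at least $j-(h-x)$ ticks in those steps. Summing over $j>h-x$ gives at least $x(x+1)/2$ missed ticks. The $\ell$th most recent step enters this count only for agents $j\ge\ell$, so it contributes at most $\min\{\sigma,h-\ell+1\}$. These bounds sum to $\sigma(2h-\sigma+1)/2$.
\end{proof}

\begin{theorem}
\label{thm:one}
For every $n\ge2$, there is a deterministic algorithm with upgrade recourse and budget one that maintains $5$-MMS.
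\end{theorem}
\begin{proof}
Designate $q=\lceil n/5\rceil$ agents as \emph{absorbers} and the other $h=n-q$ as \emph{holders}. Absorbers have only settled chores, and holders have only slots. For bookkeeping, we maintain a fractional division of all chores among the absorbers, in which each settled chore belongs entirely to its owner.

When $d_t$ arrives, divide it equally among the absorbers in this fractional division. Call a slot \emph{accessible} if its owner finds $d_t$ no more costly than its occupant.
\begin{enumerate}
\item If at least $q-1$ slots are accessible, apply Lemma~\ref{lem:round} to $d_t$ and the occupants of $q-1$ of them. Some chore $o$ among these now belongs entirely to one absorber. Settle $o$ with her, and if $o\ne d_t$, put $d_t$ in the slot that held $o$.
\item Otherwise, let the clock of every holder with no accessible slot tick. Put $d_t$ in a new slot, whose owner is chosen among the holders by the clock rule.
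\end{enumerate}
The algorithm has upgrade recourse and budget one. Rounding never raises a fractional cost, so each absorber $i$ has cost at most $T_i/q\le5\MMS_i$. If $n\le5$, then $q=1$, the second case never occurs, and we are done.

Let $n\ge6$. Lemma~\ref{lem:clock} applies with $\sigma=q-2$. If a holder received a slot with her clock below $n/4$, we would have $x>3n/4-q\ge(11n-16)/20>0$, and hence
\[
 x(x+1)>\frac{(11n-16)(11n+4)}{400}>\frac{(n-6)(7n+15)}{25}\ge(q-2)(2n-3q+3)=\sigma(2h-\sigma+1).
\]
This is impossible, so a holder's clock ticks at least $n/4$ times from one of her slots to the next. At each of these ticks, the arrival costs her more than the occupant of the earlier slot, and hence more than all its later occupants. Different slots use different arrivals. All her slots except the last therefore cost at most $4T_i/n$ in total, which gives $c_i(A_i)\le4T_i/n+p_i\le5\MMS_i$.
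\end{proof}

\section{Approaching the Optimal Factor}
\label{sec:main}
The preceding algorithm loses a constant factor because it accounts for each chore twice, once among the absorbers and once among the holders. We now remove this loss.

\begin{theorem}
\label{thm:main}
For every $\eps\in(0,1]$ and $n\ge2$, there is a deterministic algorithm with upgrade recourse and budget $4\lceil15/\eps\rceil^8$ such that, after every arrival, each agent $i$ satisfies
\[
 c_i(A_i)\le\frac{T_i}{n}+\Big(1-\frac1n\Big)p_i+\eps\mu_i\le\Big(2-\frac1n+\eps\Big)\MMS_i.
\]
\end{theorem}
Throughout this section, let $\delta=1/\lceil15/\eps\rceil$, so that $\delta\le\eps/15\le1/15$. The proof has three parts. We first show that, at any time, all but $n/\delta^3$ of the chores can be settled at almost no loss. We then use this to bound each agent's excess over her proportional share by a constant number of chores. Finally, short chains of swaps reduce this excess to about one chore.

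\subsection{A Common Scale for All Agents}
Define the \emph{size} of a chore, and the total size per agent at time $t$, by
\[
 g(d)=\Big(\prod_{i\in[n]}c_i(d)\Big)^{1/n}\quad\text{and}\quad G_t=\frac1n\sum_{s\le t}g(d_s).
\]
The chore $d_t$ is \emph{light} if $g(d_t)\le\delta^2G_t$, and \emph{heavy} otherwise. This is decided once, on arrival. A heavy chore $d$ is \emph{stale} at time $t$ if $g(d)\le\delta^3G_t$, and \emph{fresh} otherwise. Since $G_t$ never decreases, a stale chore remains stale.

\begin{lemma}
\label{lem:stale}
At time $t$, at most $n/\delta^3$ chores are fresh, and the stale chores have total size at most $\delta nG_t$.
\end{lemma}
\begin{proof}
Each fresh chore has size above $\delta^3G_t$, and all sizes sum to $nG_t$. For the second claim, let $d_s$ be the stale chore that arrived last. Then $\delta^2G_s<g(d_s)\le\delta^3G_t$, so the chores up to $d_s$ have total size $nG_s\le\delta nG_t$.
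\end{proof}

Each agent $i$ has an account with balance $\gamma_i$, initially $0$. When $d_t$ arrives, we deposit $(1+4\delta)c_i(d_t)/n$ if it is light, and $4\delta c_i(d_t)/n$ if it is heavy. To settle a chore $o$, we give it to an agent who has cost $0$ for it, if there is one. Otherwise we give it to an agent $j$ maximizing $\gamma_j/c_j(o)$ and subtract $c_j(o)$ from $\gamma_j$. Let $H_i$ be agent $i$'s total cost for all heavy chores that have arrived.

\begin{lemma}[Accounts]
\label{lem:bank}
If only light and stale chores are settled, no balance becomes negative. Consequently, the chores settled with agent $i$ cost her at most $(T_i-H_i)/n+4\delta T_i/n$.
\end{lemma}
\begin{proof}
Let $\Gamma=(\prod_i\gamma_i)^{1/n}$. The geometric mean is concave and homogeneous on nonnegative vectors, and hence superadditive. The deposits for $d_t$ thus raise $n\Gamma$ by at least $(1+4\delta)g(d_t)$ if it is light, and by at least $4\delta g(d_t)$ if it is heavy. We prove by induction that settling a chore $o$ keeps the balances nonnegative and lowers $n\Gamma$ by at most $(1+\delta)g(o)$. If $g(o)=0$, no balance changes, so assume that $g(o)>0$.

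Let $t$ be the current time, and let $\Lambda\le nG_t$ be the total size of the light chores. By Lemma~\ref{lem:stale}, the chores settled earlier have total size at most $\Lambda+\delta nG_t$. Therefore
\[
 n\Gamma\ge4\delta nG_t+\Lambda-(1+\delta)(\Lambda+\delta nG_t)\ge(2-\delta)\delta nG_t\ge(1+\delta)\delta nG_t>0.
\]
Since $g(o)\le\delta^2G_t$, the ratio $x=g(o)/\Gamma$ is at most $\delta/(1+\delta)$. The numbers $c_i(o)/\gamma_i$ have geometric mean $x$, so the chosen agent spends at most an $x$ fraction of her balance. The balance stays positive, and the new value of $\Gamma$ is at least
\[
 \Gamma(1-x)^{1/n}\ge\Gamma\Big(1+\frac{\ln(1-x)}{n}\Big)\ge\Gamma\Big(1-\frac{x}{n(1-x)}\Big)\ge\Gamma-\frac{(1+\delta)g(o)}{n}.
\]
This completes the induction. The bound in the statement is the sum of agent $i$'s deposits.
\end{proof}
The accounts thus use only a $4\delta$ fraction of an agent's proportional share of the heavy chores, yet they can pay for every heavy chore that has become stale. The share itself remains available to pay for her slots.

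\subsection{Insertion with Few Swaps}
Algorithm~\ref{alg:main} keeps only heavy chores in slots, which are numbered in order of creation. Its inner loop is the insertion procedure of \citet{htgoods,htchores} with two changes: it ignores small gains, and it stops after $K$ swaps. Put $E=\delta^{-5}$.

\begin{algorithm}[H]
\caption{Bounded Insertion}
\label{alg:main}
\begin{algorithmic}[1]
\Require An integer $K\ge0$.
\For{$t=1,2,\dots$}
  \State Read the costs of $d_t$, update $G_t$ and every $\mu_i$, and make the deposits.
  \If{$d_t$ is light}
    \State Settle $d_t$.
  \ElsIf{some slot, with owner $i$, holds a stale chore $o$ with $c_i(d_t)\le c_i(o)$}
    \State Put $d_t$ in that slot and settle $o$. \Comment{replacement step}
  \Else \Comment{opening step}
    \State Let the clock of every agent who holds fewer than $E$ fresh chores tick.
    \State Let $b\gets d_t$ be the \emph{carried} chore.
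    \For{each slot in order, while fewer than $K$ swaps have been made at time $t$}
      \State Let $i$ be its owner and $o$ its occupant.
      \State If $c_i(b)\le c_i(o)-\delta^7\mu_i$, \emph{swap}: put $b$ in the slot and set $b\gets o$.
    \EndFor
    \State Put $b$ in a new slot, with owner chosen among all $n$ agents by the clock rule.
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm has upgrade recourse and budget $\max\{1,K\}$, and Lemma~\ref{lem:bank} applies to it. By Lemma~\ref{lem:stale}, at most $\sigma=\lfloor\delta^2n\rfloor$ clocks fail to tick in an opening step. In Lemma~\ref{lem:clock} we then have $x^2\le2\sigma n\le2\delta^2n^2$. Hence an agent receives a slot only when her clock is at least
\[
 \tau=\lceil(1-2\delta)n\rceil.
\]

Let $S_i$ be the set of chores in agent $i$'s slots. For $z\ge0$, let $a_i(z)$ count the chores in $S_i$ that cost her more than $z$. Let $N_i(z)$ count all heavy chores so far, settled or not, that cost her more than $z$. Then
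\begin{equation}
\label{eq:layers}
 c_i(S_i)=\int_0^\infty a_i(z)\,dz\quad\text{and}\quad H_i=\int_0^\infty N_i(z)\,dz,
\end{equation}
and $a_i(z)=0$ for $z\ge p_i$. Our first bound on $a_i$ holds for every $K$.

\begin{lemma}
\label{lem:coarse}
After every arrival, $a_i(z)\le E+N_i(z)/\tau$ for all $i$ and all $z\ge0$.
\end{lemma}
\begin{proof}
The claim is trivial before the first opening step. Otherwise, let $t_0$ be the last opening step that began with $a_i(z)<E$. It exists because the first opening step qualifies.

Consider an opening step after $t_0$ in which $i$'s clock ticks. At least $E$ of her slots cost more than $z$, and she holds fewer than $E$ fresh chores, so one of these slots holds a stale chore. As this is not a replacement step, the arriving heavy chore costs her more than that stale chore, and hence more than $z$. Her clock thus ticks at most $N_i(z)$ times after $t_0$.

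Each slot that she receives from time $t_0$ on, except the first, requires $\tau$ of these ticks. She therefore receives at most $1+N_i(z)/\tau$ such slots. Slots never become more costly, so at most $E-1$ of her older slots contribute to $a_i(z)$.
\end{proof}

This already shows that one reassignment per arrival gives nearly proportional allocations when individual chores are small.

\begin{corollary}
\label{cor:prop}
For every $\eps\in(0,1]$, Algorithm~\ref{alg:main} with $K=0$ has upgrade recourse and budget one, and maintains $c_i(A_i)\le(1+\eps)T_i/n+\lceil15/\eps\rceil^5p_i$ for every agent $i$.
\end{corollary}
\begin{proof}
Integrating Lemma~\ref{lem:coarse} over $[0,p_i]$ gives $c_i(S_i)\le Ep_i+H_i/\tau\le Ep_i+(1+3\delta)H_i/n$. Add the bound of Lemma~\ref{lem:bank} and use $7\delta\le\eps$.
\end{proof}

\subsection{Reducing the Excess to One Chore}
From now on, let $K=4\delta^{-8}$. Call an opening step \emph{truncated} if it makes $K$ swaps. A truncated step may leave a chore beyond slots whose owners would much prefer it. The next proof shows that such steps are too rare to matter.

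\begin{lemma}
\label{lem:fine}
Suppose that $c_j(S_j)\le3\mu_j$ held for all agents $j$ after every arrival before time $t$. Then, after arrival $t$, every agent $i$ and every $z\ge\delta^7\mu_i$ satisfy
\[
 a_i(z)\le1-\frac1n+\frac{N_i(z-\delta^7\mu_i)}{(1-3\delta)n}.
\]
\end{lemma}
\begin{proof}
We first bound the number of truncated steps, and then find many costly chores for each costly slot.

\paragraph{Truncated steps.}
Take at most $n$ consecutive opening steps up to time $t$, with any number of other arrivals between them. Let $\Phi=\sum_jc_j(S_j)/\mu_j$, where $0/0=0$. Before the first of these steps, $\Phi\le3n$. Neither an increase of some $\mu_j$ nor a replacement step raises $\Phi$. Each new slot raises it by at most $1$, and each swap lowers it by at least $\delta^7$. Since $\Phi\ge0$, these steps make at most $4n\delta^{-7}$ swaps. At most $\delta n$ of them are therefore truncated.

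\paragraph{Labels.}
A chore that arrives in a replacement step enters its slot without passing the earlier slots. To account for this, we give every heavy chore a permanent \emph{label}. The arrival in an opening step gets a new label, and the arrival in a replacement step gets the label of the chore it replaces. Different slots always hold different labels. A label changes slots only in opening steps, and only by moving to a later slot. Call a label \emph{good} if some chore bearing it costs $i$ more than $z-\delta^7\mu_i$, with $\mu_i$ taken at time $t$. There are at most $N_i(z-\delta^7\mu_i)$ good labels.

\paragraph{Counting good labels.}
We may assume that $a=a_i(z)\ge1$. Let $s_1<\dots<s_a$ be the slots of $i$ that cost her more than $z$. Their labels are good. A clock ticks at most once per opening step, so consecutive slots in this list are at least $\tau$ apart.

Fix $s\in\{s_1,\dots,s_{a-1}\}$ and a label that now lies in one of the slots $s+1,\dots,s+\tau-1$. Consider the opening step in which this label was first placed in a slot beyond $s$. Slot $s$ existed before that step, and there are two cases.

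Suppose that the inner loop examined slot $s$. Immediately afterward, the label belonged to the carried chore $b$. Let $o$ be the occupant of $s$ at that moment. Whether or not a swap took place at $s$, we have $c_i(b)\ge c_i(o)-\delta^7\mu_i$, as $\mu_i$ has not decreased since. Also $c_i(o)>z$, because slot $s$ still costs more than $z$. The label is thus good.

Suppose instead that the loop stopped before slot $s$. Then the step was truncated, and the label went into the newly created slot. As labels never move backward, that slot is one of $s+1,\dots,s+\tau-1$. At most $\delta n$ of the steps creating these slots are truncated, and each puts only one label in its new slot.

Hence slots $s,\dots,s+\tau-1$ hold at least $\tau-\delta n\ge(1-3\delta)n$ good labels. These $a-1$ blocks of slots are disjoint and exclude $s_a$, so
\[
 N_i(z-\delta^7\mu_i)\ge(a-1)(1-3\delta)n+1.
\]
Rearranging and using $(1-3\delta)n\le n$ proves the claim.
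\end{proof}

Lemma~\ref{lem:coarse} has a large additive term, while Lemma~\ref{lem:fine} shifts the threshold. We use the former for very small thresholds and the latter for the rest.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show by induction on time that every agent satisfies
\begin{equation}
\label{eq:slots}
 c_i(S_i)\le(1+5\delta)\frac{H_i}{n}+\Big(1-\frac1n\Big)p_i+\delta\mu_i.
\end{equation}
The right-hand side is at most $3\mu_i$, so the induction hypothesis supplies the assumption of Lemma~\ref{lem:fine}. Let $z_0=\delta^6\mu_i$. In~\eqref{eq:layers}, apply Lemma~\ref{lem:coarse} for $z<z_0$ and Lemma~\ref{lem:fine} for $z_0\le z<p_i$. This gives
\[
 c_i(S_i)\le Ez_0+\Big(1-\frac1n\Big)p_i+\frac{1}{(1-3\delta)n}\bigg(\int_0^{z_0}N_i(z)\,dz+\int_{(1-\delta)z_0}^\infty N_i(z)\,dz\bigg).
\]
Since $N_i$ is nonincreasing, its integral over $[(1-\delta)z_0,z_0]$ is at most a $\delta$ fraction of its integral over $[0,z_0]$. The two integrals above thus sum to at most $(1+\delta)H_i$. Moreover, $Ez_0=\delta\mu_i$, and $(1+\delta)/(1-3\delta)\le1+5\delta$ for $\delta\le1/15$. This proves~\eqref{eq:slots}.

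Adding the settled chores by Lemma~\ref{lem:bank}, and using $H_i\le T_i\le n\mu_i$, we obtain
\[
 c_i(A_i)\le\frac{T_i}{n}+\Big(1-\frac1n\Big)p_i+10\delta\mu_i.
\]
Finally, $10\delta\le\eps$, and the budget is $K=4\lceil15/\eps\rceil^8$.
\end{proof}

\section{Limits of a Constant Budget}
\label{sec:lower}
Taking $\eps=1/(2n)$ in Theorem~\ref{thm:main} gives a factor below $2$ with a budget that is polynomial in $n$ and independent of the number of chores. We now show that some dependence on $n$ is necessary.

\begin{theorem}
\label{thm:lower}
If a deterministic algorithm for $n$ agents has upgrade recourse and budget $k$, and maintains $\beta$-MMS for some $\beta<2$, then $k\ge\frac1{16}\log_2n-1$.
\end{theorem}
A factor below $2$ forces the agents to form an approximate queue: for every $s$, about $s$ of them must be ready to take another chore within $s$ arrivals. We build such a queue and then present $O(\sqrt n)$ chores that move the agents at its back forward at only half the required speed. An upgrade can compensate, but it only doubles an agent's distance from the back. Separate upgrades are therefore needed at each of $\Omega(\log n)$ scales of distance.

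For the rest of this section, fix an algorithm as in the theorem. We may assume that $n>2^{16}$. Put $r=\lceil\sqrt{3n}\,\rceil$ and $\nu=n-r$, and note that $r\le2\sqrt n\le n/128$.

\subsection{The Adversary}
Every chore that we present costs every agent at least $1$ on arrival. It is convenient to give the adversary two additional powers.
\begin{itemize}
\item \emph{Breaking ties.} Each agent has a strict ranking of the chores, along which her costs are nondecreasing. The adversary chooses where each arrival enters this ranking. The replacement for a chore must be ranked no higher than that chore.
\item \emph{Resetting.} Before an arrival, the adversary may set an agent's costs for all earlier chores to $0$, leaving her ranking of them unchanged.
\end{itemize}

\begin{lemma}
\label{lem:simulate}
For some $\beta'<2$, there is a deterministic algorithm with upgrade recourse and budget $k$ that maintains $\beta'$-MMS against an adversary with these powers.
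\end{lemma}
The proof perturbs and rescales the costs; see Appendix~\ref{app}. We work with this algorithm from now on.

Call a state \emph{rigid} if the chores can be listed so that every agent ranks each chore she holds below all chores that come later in the list. For example, a state is rigid if all agents have the same ranking. Suppose that the state is rigid and that every agent ranks the next arrival above all chores she holds. Append the arrival to the list. The injections $\phi_i$ together form an injection that sends no chore to a later one, so by induction along the list it is the identity. Thus no old chore moves, and the new state is rigid. This observation applies to every arrival below, except those in the third phase of Section~\ref{sec:instance}.

We use two kinds of cost sequences. To \emph{feed} agent $i$, we give each arrival cost $p_i$ for her and rank it above all chores of that cost. To \emph{throttle} her, we give each arrival cost $1$ and rank it highest. We also reset her before each arrival, unless she has received one of the preceding $n-1$ arrivals since the throttling began.

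While no old chores move, a throttled agent receives at most one of any $n$ consecutive arrivals. Indeed, at the first violation she would hold two unit chores, while at most $n$ unit chores have arrived since her last reset. Her cost would then be twice her MMS. Throttling is taken from \citet[Theorem~4.1]{htchores}, as is the geometric sequence of final chores in the next proof.

\subsection{A Factor Below Two Forces a Queue}
Call agent $i$ \emph{regular} if all her costs lie in $\{0,1,2\}$, she has $p_i\ge1$, and either no chore costs her $2$ or at least $n$ chores cost her $1$. Feeding preserves regularity. For a regular agent, write $L_i=c_i(A_i)$ and define her \emph{waiting time} as
\[
 w_i=\frac{\nu L_i-T_i}{p_i}.
\]
While she is fed, each arrival lowers $w_i$ by $1$, and each one that she receives also raises it by $\nu$.

\begin{lemma}
\label{lem:wait}
In every reachable rigid state, each regular agent $i$ has $w_i<\nu$. Equivalently, $T_i>\nu(L_i-p_i)$.
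\end{lemma}
\begin{proof}
Suppose that $w_i\ge\nu$. Feed $i$, and begin throttling all other agents afresh. As long as $i$ ranks each arrival above the chores she holds, she must receive at least one of any $n$ consecutive arrivals.

\paragraph{Agent $i$ never waits long.}
Suppose that she receives none of the next $\nu$ arrivals. Afterward $w_i\ge0$, that is, $T_i\le\nu L_i$. We claim that the chores then fit into $\nu$ bundles of cost at most $L_i$. If there are chores of cost $2$, regularity bounds their number by $(T_i-n)/2\le\nu(L_i-1)/2\le\nu\lfloor L_i/2\rfloor$. They can thus be placed first, and the unit chores fit into the remaining integer capacities.

Now present up to $n-\nu$ chores that cost her $L_i$ each, ranked above all she holds. She must receive one. At that moment her cost is $2L_i$ and her MMS is at most $L_i$, a contradiction.

So she receives one of the next $\nu$ arrivals, and then $w_i\ge\nu$ holds again. If we feed her indefinitely, the arrival times of the chores she receives are therefore at most $\nu$ apart.

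\paragraph{The final chores.}
Let $\ell\le\nu$ be the largest difference between consecutive such times that occurs infinitely often. Then $\limsup T_i/L_i\le\ell$, and there are arbitrarily late times at which the last $\ell-1$ arrivals went to other agents. Stop feeding at such a time, and let $T$ and $L$ be the values of $T_i$ and $L_i$. Present chores that cost her
\[
 y_j=\frac{T}{n-1}\Big(\frac{n}{n-1}\Big)^{j-1}\quad\text{for }1\le j\le n-\ell+1.
\]
For large $T$, each exceeds all her earlier costs, so she must receive one. Stop at the first, with cost $y_j$.

The chores preceding it have total cost $(n-1)y_j$. Put it alone in a bundle, and put the chores of costs $y_1,\dots,y_{j-1}$ in distinct bundles among the other $n-1$. Add each older chore in turn to the currently cheapest of these $n-1$ bundles. Older chores cost at most $2$, so $\MMS_i\le y_j+2$. Her cost is $L+y_j$. As the stopping time grows, the limit inferior of her MMS ratio is therefore at least
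\[
 1+\frac n\ell\Big(1-\frac1n\Big)^{x+1},\quad\text{where }x=n-\ell\in[r,n-1].
\]
By the Bonferroni inequality and $x^2\ge3n$,
\[
 \Big(1-\frac1n\Big)^{x+1}\ge1-\frac{x+1}{n}+\frac{(x+1)x}{2n^2}\Big(1-\frac{x-1}{3n}\Big)\ge1-\frac{x+1}{n}+\frac{x^2}{3n^2}\ge\frac\ell n.
\]
The limit inferior is at least $2$, so some finite input violates $\beta'$-MMS.
\end{proof}

\begin{lemma}[Queue]
\label{lem:queue}
In every reachable rigid state in which all agents are regular, and for every $s\in[n]$, at most $n-s$ agents have $w_i\ge s$.
\end{lemma}
\begin{proof}
Otherwise at most $s-1$ agents have $w_i<s$. Throttle them and feed the rest. The throttled agents receive at most $s-1$ of the next $s$ arrivals, so some fed agent receives one. At that moment her waiting time is at least $s-s+\nu=\nu$, contradicting Lemma~\ref{lem:wait}.
\end{proof}

\subsection{The Instance}
\label{sec:instance}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
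Let $u=\lfloor n/4\rfloor$. We present chores in three phases, and all agents rank them as
\[
 d_1<\dots<d_n<f_1<\dots<f_{8r}<e_1<\dots<e_u.
\]

\paragraph{The first two phases.}
First, throttle all agents for $n$ arrivals $d_1,\dots,d_n$. Each agent receives exactly one, and we name the agents so that $i$ receives $d_i$. She has cost $0$ for the chores before $d_i$ and cost $1$ for the rest. There are no resets in the next two phases.

Second, present $e_1,\dots,e_u$, where $e_j$ costs $2$ for agents $1,\dots,j$ and $1$ for the others. By induction, $e_j$ goes to agent $j$. An agent $i>j$ has seen $n-i+1+j\le n$ unit chores, so she would have cost $2$ and MMS $1$. An agent $i<j$ has seen $n$ unit chores and at most $u$ chores of cost $2$, so she would have cost $5$ and MMS $2$. For $i\le u$, define the \emph{age} of agent $i$ as $u-i+1$, the number of chores that cost her $2$.

\paragraph{The third phase.}
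Present $f_1,\dots,f_{8r}$, each of cost $1$ for everyone. Old chores may now move, and we examine the state at the end of the phase. It is rigid because the ranking is common. Composing the injections of this phase gives an injection that sends no chore to a higher one, so it fixes $d_1,\dots,d_n$. Each agent $i$ thus still holds $d_i$, and every chore she holds costs her at least $1$. All agents are regular.

An agent $i>u$ has $T_i\le n+8r$, and an agent of age $a$ has $T_i=n+8r+2a$. In both cases $T_i\le3n/2+8r\le2\nu$. By Lemma~\ref{lem:wait}, $L_i-p_i<2$, so nobody holds three or more chores. Bundles never shrink. Hence agents $1,\dots,u$ hold two chores each, and exactly $8r$ of the other agents hold two chores.

Call an agent $i\le u$ \emph{upgraded} if she no longer holds $e_i$. Its replacement is ranked lower and so costs her $1$. The waiting times of the agents with two chores are as follows:
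\[
\begin{array}{ll}
 w_i\ge2\nu-(n+8r)=n-10r & \text{if } i>u,\\[2pt]
 w_i=2\nu-(n+8r+2a)=n-2a-10r & \text{if $i$ has age $a$ and is upgraded},\\[2pt]
 w_i=\tfrac12\big(3\nu-(n+8r+2a)\big)\ge n-a-6r & \text{if $i$ has age $a$ and is not upgraded}.
\end{array}
\]

\paragraph{Counting upgrades.}
Take an integer $v$ with $8r\le v\le u$, and let $s=n-v-6r\in[n]$. The $8r$ agents in the first row have $w_i\ge s$. So do the $v$ agents of age at most $v$, except possibly the upgraded agents of age above $v/4$. Lemma~\ref{lem:queue} allows only $v+6r$ agents with $w_i\ge s$. At least $2r$ agents with age in $(v/4,v]$ are therefore upgraded.

Apply this to every $v\le u$ of the form $8r\cdot4^j$ with $j\ge0$. The resulting ranges of ages are disjoint, and there are at least $\log_4(u/(8r))\ge\log_4(\sqrt n/80)$ of them. The chore $e_i$ of each upgraded agent changed owners during the $8r$ arrivals of the third phase. Hence $8rk\ge2r\log_4(\sqrt n/80)$, which gives $k\ge\frac1{16}\log_2n-\frac18\log_280\ge\frac1{16}\log_2n-1$.
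\end{proof}

\begin{corollary}
\label{cor:budget}
As $\eps\to0$, the smallest budget with which deterministic algorithms with upgrade recourse can maintain $(2-1/n+\eps)$-MMS for every $n$ is $\Omega(\log(1/\eps))$ and $O(\eps^{-8})$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:main}. For the lower bound, apply Theorem~\ref{thm:lower} with $n=\lceil1/\eps\rceil-1$, for which $\eps<1/n$.
\end{proof}

Theorem~\ref{thm:lower} depends on the upgrade rule. Without it, the method of \citet{bg} directly gives the following.

\begin{proposition}
\label{prop:arbitrary}
If reassignments need not be upgrades, a deterministic algorithm with budget one maintains $(2-1/n)$-MMS.
\end{proposition}
\begin{proof}
Maintain a fractional division in which agent $n$ initially gets a $(2n-1)/n^2$ fraction of each arrival and every other agent gets $(n-1)/n^2$. Each agent $i<n$ also holds one pending chore, starting with $d_i$. At each time $t\ge n$, apply Lemma~\ref{lem:round} to $d_t$ and the $n-1$ pending chores, and settle a chore with an agent to whom it entirely belongs. If that chore was pending, $d_t$ takes its place. Agent $n$ has cost at most $(2n-1)T_n/n^2$, and agent $i<n$ has cost at most $(n-1)T_i/n^2+p_i$. Both bounds are at most $2-1/n$ times the agent's MMS.
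\end{proof}

\section{Conclusion}
The MMS guarantees that upgrade recourse offers for additive chores do not require rebuilding the allocation. One reassignment per arrival gives a constant factor, and a budget depending only on $\eps$ comes within $\eps$ of the best deterministic factor. Several questions remain. We do not know the optimal factor with budget one, which lies between $2$ and $5$ for large $n$. The bounds in Corollary~\ref{cor:budget} are far apart. It is also open whether a budget depending only on $n$ suffices under upgrade recourse for exactly $(2-1/n)$-MMS, or for EF1.

\section*{Declaration of Generative AI Use}
This paper, including its proofs, was written by an AI system.

\begin{thebibliography}{99}
\bibitem[Amanatidis et~al.(2026)]{buffers}
G.~Amanatidis, G.~Giaconi, E.~Markakis, and N.~Protopapas. Online fair division meets reordering buffers. arXiv:2607.01159, 2026.

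\bibitem[Aziz et~al.(2017)]{aziz}
H.~Aziz, G.~Rauchecker, G.~Schryen, and T.~Walsh. Algorithms for max-min share fair allocation of indivisible chores. In \emph{AAAI}, 2017.

\bibitem[Banerjee et~al.(2022)]{banerjee}
S.~Banerjee, V.~Gkatzelis, A.~Gorokh, and B.~Jin. Online Nash social welfare maximization with predictions. In \emph{SODA}, 2022.

\bibitem[B\'ar\'any and Grinberg(1981)]{bg}
I.~B\'ar\'any and V.~S. Grinberg. On some combinatorial questions in finite-dimensional spaces. \emph{Linear Algebra and its Applications}, 41:1--9, 1981.

\bibitem[Budish(2011)]{budish}
E.~Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119(6):1061--1103, 2011.

\bibitem[Chen and Zhu(2026)]{chenzhu}
T.~Chen and H.~Zhu. Online fair division with maximin share information. arXiv:2612.05266, 2026.

\bibitem[Gu et~al.(2013)]{gu}
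A.~Gu, A.~Gupta, and A.~Kumar. The power of deferral: Maintaining a constant-competitive Steiner tree online. In \emph{STOC}, 2013.

\bibitem[Gupta et~al.(2014)]{gks}
A.~Gupta, A.~Kumar, and C.~Stein. Maintaining assignments online: Matching, scheduling, and flows. In \emph{SODA}, 2014.

\bibitem[He et~al.(2019)]{he}
J.~He, A.~D. Procaccia, A.~Psomas, and D.~Zeng. Achieving a fairer future by changing the past. In \emph{IJCAI}, 2019.

\bibitem[Huang and Teh(2026a)]{htgoods}
Y.~Huang and N.~Teh. Online fair division with upgrade recourse. arXiv:2610.16943, 2026a.

\bibitem[Huang and Teh(2026b)]{htchores}
Y.~Huang and N.~Teh. Online fair division of chores with upgrade recourse. arXiv:2611.00432, 2026b.

\bibitem[Krishnaswamy et~al.(2023)]{kls}
R.~Krishnaswamy, S.~Li, and V.~Suriyanarayana. Online unrelated-machine load balancing and generalized flow with recourse. In \emph{STOC}, 2023.

\bibitem[Lenstra et~al.(1990)]{lst}
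J.~K. Lenstra, D.~B. Shmoys, and \'E.~Tardos. Approximation algorithms for scheduling unrelated parallel machines. \emph{Mathematical Programming}, 46:259--271, 1990.

\bibitem[Megow et~al.(2016)]{megow}
N.~Megow, M.~Skutella, J.~Verschae, and A.~Wiese. The power of recourse for online MST and TSP. \emph{SIAM Journal on Computing}, 45(3):859--880, 2016.

\bibitem[Sanders et~al.(2009)]{sanders}
P.~Sanders, N.~Sivadasan, and M.~Skutella. Online scheduling with bounded migration. \emph{Mathematics of Operations Research}, 34(2):481--498, 2009.

\bibitem[Song et~al.(2025)]{song}
J.~Song, B.~Tao, W.~Wang, and Y.~Zhang. Online MMS allocation for chores. arXiv:2507.14039, 2025.

\bibitem[Yang(2022)]{yang}
M.~Yang. Fairly allocating (contiguous) dynamic indivisible items with few adjustments. arXiv:2209.03286, 2022.

\bibitem[Zhou et~al.(2023)]{zhou}
S.~Zhou, R.~Bai, and X.~Wu. Multi-agent online scheduling: MMS allocations for indivisible items. In \emph{ICML}, 2023.
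\end{thebibliography}

\appendix
\section{Omitted Proof in Section~\ref{sec:lower}}
\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:simulate}]
Choose $\xi\in(0,1)$ with $\beta'=(1+2\xi)\beta<2$. Call the adversary's costs \emph{nominal}. We translate them online into \emph{actual} costs, run the given algorithm on the actual costs, and copy its allocations.

Each agent $i$ has a unit $U_i$, initially $1$. When she is reset, we increase $U_i$ until her total actual cost for the earlier chores is at most $\xi U_i$. An arrival of nominal cost $v\ge1$ gets an actual cost in the open interval $(vU_i,(1+\xi)vU_i)$, chosen by a fixed rule so that her actual costs strictly increase along her ranking.

Such a choice exists. Every lower-ranked chore has actual cost below $(1+\xi)vU_i$. Every higher-ranked chore has nominal cost at least $v$, so it arrived after her last reset and has actual cost above $vU_i$. By induction, the lower-ranked chores have smaller actual costs than the higher-ranked ones.

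Upgrades for the actual costs thus respect the adversary's rankings, and the budget is unchanged. After any arrival, let $L$ and $M$ be agent $i$'s nominal cost and nominal MMS, and note that $M\ge1$. Her actual cost is at least $U_iL$. A nominal MMS partition shows that her actual MMS is at most $(1+\xi)U_iM+\xi U_i\le(1+2\xi)U_iM$. Hence $L\le\beta'M$.
\end{proof}

\end{document}
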